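\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\laweq}{\overset{\mathrm d}{=}}

\title{Stochastic dominance for super-Pareto risks:\\ A direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Embrechts, and Wang proved that a weighted average of identically
distributed, weakly negatively associated super-Pareto losses stochastically
dominates a single such loss. The dominance is strict when at least two weights
are positive, and for regular losses it has a version with triggering events
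that are independent of the losses. We derive all three statements from the
definitions by one short chain of inequalities. A variant shows that pairwise
negative quadrant dependence is enough for the two non-strict statements.
\end{abstract}

\section{Introduction}\label{sec:1}

Pareto distributions with infinite mean are used to model catastrophic and
operational losses, and for such losses diversification can do harm. The
comparison is made in \emph{first-order stochastic dominance}: $X\le_{\rm st}Z$
means that $\p(X>x)\le\p(Z>x)$ for every $x\in\R$. \cite{CEW} showed that iid
Pareto losses $X_1,\dots,X_n$ with infinite mean satisfy
\begin{equation}\label{eq:intro}
X_1\le_{\rm st}\theta_1X_1+\dots+\theta_nX_n
\end{equation}
for all non-negative weights with sum one. Their main theorem, restated as
Theorem~\ref{thm:1} below, allows super-Pareto marginals and weak negative
association. It also gives strict dominance and, for regular marginals, covers
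losses triggered by events. Its proof combines an induction for Pareto losses,
a copula construction that carries the dependence from super-Pareto to Pareto
variables, a characterization of super-Pareto survival functions, and a
decomposition over the $2^n$ patterns of triggering events.

Before that work, \eqref{eq:intro} was known for two equally weighted Pareto
losses with tail parameter $1/2$ (\citealp{EMS02}) and for positive one-sided
stable losses (\citealp{I05}). For independent losses it has since been
extended to other marginals by \cite{ALO25}, \cite{M25}, and \cite{V25}; see
\cite{CLW26} for non-identical marginals.

The closest work to ours is that of \cite{CS26}, who gave the simplest proof
known to us that allows negative dependence. They bound the sum from below by
each summand and then bound the probability of the resulting orthant by a
product. This step is very short, and we borrow it. To reach
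Theorem~\ref{thm:1} from it, their route passes through an auxiliary class of
distributions and a closure property of that class. Triggering events then
require a separate scaling inequality, and strictness at an atom requires a
further argument.

We show that none of this is needed. The idea is to replace all losses but one
by their common lower bound, and to apply Jensen's inequality to the one that
remains, placing any unused weight at zero. Each factor in the product is then
at most an explicit Pareto probability, and the whole theorem follows from
$\prod_i(1+r_i)\ge1+\sum_ir_i$ for $r_i\ge0$. The proof uses no derivative,
inverse function, or copula, and no result from the papers above.

Section~\ref{sec:2} contains the definitions, the theorem, its proof, and a
detailed comparison with earlier arguments. It also records that the non-strict
conclusions hold under pairwise negative quadrant dependence.
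Section~\ref{sec:3} concludes.

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $\Delta_n$ is the set of vectors
in $[0,1]^n$ whose components sum to one. Equality in distribution is denoted
by $\laweq$, and ``increasing'' means non-decreasing.

\section{Stochastic dominance from one tail inequality}\label{sec:2}

\subsection{Marginal distributions and dependence}

The two definitions below are those of \cite{CEW}. Let $Y$ be a
$\mathrm{Pareto}(1)$ random variable, so that $\p(Y>t)=\min\{1,1/t\}$ for
$t>0$.

\begin{definition}\label{def:1}
We call $X$ \emph{super-Pareto} if $X\laweq f(Y)$, where $f$ is increasing,
convex, and non-constant. We call it \emph{regular} if, in addition, $f(0)=0$
and $f(1)>0$.
\end{definition}

Taking $f(t)=t^{1/\alpha}$ with $\alpha\in(0,1]$ gives, up to scale, the Pareto
distributions with infinite mean. Since $Y\ge1$, we always have $X\ge f(1)$
almost surely. There may be an atom at $f(1)$, as for $f(t)=\max\{t,2\}$.

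A set $D\subseteq\R^k$ is \emph{decreasing} if it contains every point that
lies component-wise below one of its points. Write $\mathbf X_{-i}$ for the
vector $(X_1,\dots,X_n)$ with $X_i$ removed.

\begin{definition}\label{def:2}
We call $X_1,\dots,X_n$ \emph{weakly negatively associated} if
\[
\p(\mathbf X_{-i}\in D,\ X_i\le a)\le\p(\mathbf X_{-i}\in D)\,\p(X_i\le a)
\]
for all $i\in[n]$, $a\in\R$, and measurable decreasing sets
$D\subseteq\R^{n-1}$.
\end{definition}

Upper bounds on coordinates define decreasing sets. Splitting off one
coordinate at a time therefore gives
\begin{equation}\label{eq:orthant}
\p(X_i\le a_i\text{ for all }i\in I)\le\prod_{i\in I}\p(X_i\le a_i)
\end{equation}
for $I\subseteq[n]$ and real numbers $a_i$. This is all that we use about the
dependence.

\subsection{The main result}

Write $X<_{\rm st}Z$ if $\p(X>x)<\p(Z>x)$ whenever $0<\p(X>x)<1$. Events are
said to be independent of a random vector if the vector of their indicators is
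independent of it. The events may depend on each other in any way.

\begin{theorem}[\citealp{CEW}, Theorem 1]\label{thm:1}
Let $X$ be super-Pareto, let $X_1,\dots,X_n$ be weakly negatively associated
and each distributed as $X$, and let $(\theta_1,\dots,\theta_n)\in\Delta_n$.
\begin{enumerate}[(i)]
\item We have
\begin{equation}\label{eq:main1}
X\le_{\rm st}\sum_{i=1}^n\theta_iX_i.
\end{equation}
If at least two weights are positive, then
$X<_{\rm st}\sum_{i=1}^n\theta_iX_i$.
\item Assume that $X$ is regular. Let $A_1,\dots,A_n$ be events independent of
$(X_1,\dots,X_n)$, and let $A$ be an event independent of $X$ with
$\p(A)=\sum_{i=1}^n\theta_i\p(A_i)$. Then
\begin{equation}\label{eq:main2}
X\id_A\le_{\rm st}\sum_{i=1}^n\theta_iX_i\id_{A_i}.
\end{equation}
\end{enumerate}
\end{theorem}

Both parts express one fact: a portfolio with total exposure $s\le1$ exceeds
any threshold with at least $s$ times the probability that a single loss does.
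In (i) the exposure is one, and in (ii) it is random with mean $\p(A)$.

\subsection{Proof of Theorem \ref{thm:1}}\label{sec:proof}

Step (a) proves this fact, and step (b) reads off the theorem.

\medskip
(a) Let $f$ be as in Definition~\ref{def:1}, and let $w_1,\dots,w_n\ge0$ have
sum $s\le1$. Assume that $s=1$ or $f(0)=0$. We show that
\begin{equation}\label{eq:tail}
\p\Big(\sum_{i=1}^nw_iX_i>x\Big)\ge s\,\p(X>x),\qquad x\in\R.
\end{equation}
Put $p=\p(X>x)$. If $sp=0$, there is nothing to prove. If $sp=1$, then almost
surely every $X_i$ exceeds $x$, and so does their weighted average. Assume
therefore that $0<sp<1$, and put $y=1/p>s$ and $I=\{i:w_i>0\}$.

If $t>0$ and $f(t)\le x$, then $p=\p(f(Y)>x)\le\p(Y>t)\le1/t$, that is,
$t\le y$. Hence, for $i\in I$,
\begin{equation}\label{eq:jensen}
w_if(Y)+(s-w_i)f(1)\le x
\ \Longrightarrow\ f(w_iY+s-w_i)\le x
\ \Longrightarrow\ w_iY+s-w_i\le y.
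\end{equation}
The first implication is Jensen's inequality at the points $Y,1,0$ with weights
$w_i$, $s-w_i$, $1-s$, where the point $0$ is omitted if $s=1$. Using in turn
the bounds $X_j\ge f(1)$, inequality \eqref{eq:orthant}, and \eqref{eq:jensen},
we get
\begin{align}
\p\Big(\sum_{j=1}^nw_jX_j\le x\Big)
&\le\p\big(w_iX_i+(s-w_i)f(1)\le x\text{ for all }i\in I\big)\notag\\
&\le\prod_{i\in I}\p\big(w_if(Y)+(s-w_i)f(1)\le x\big)\notag\\
&\le\prod_{i\in I}\p\Big(Y\le1+\frac{y-s}{w_i}\Big)\notag\\
&=\prod_{i\in I}\Big(1+\frac{w_i}{y-s}\Big)^{-1}
\le\Big(1+\frac{s}{y-s}\Big)^{-1}=1-sp.\label{eq:chain}
\end{align}
The last inequality follows by expanding $\prod_{i\in I}(1+w_i/(y-s))$, and it
is strict if $I$ has at least two elements. This proves \eqref{eq:tail}.

\medskip
(b) Taking $w_i=\theta_i$, so that $s=1$, gives (i), including strictness
whenever $0<p<1$. For (ii), condition on the indicators of $A_1,\dots,A_n$ and
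apply \eqref{eq:tail} with $w_i=\theta_i\id_{A_i}$. For $x\ge0$ this gives
\[
\p\Big(\sum_{i=1}^n\theta_iX_i\id_{A_i}>x\Big)
\ge\E\Big[\sum_{i=1}^n\theta_i\id_{A_i}\Big]\,\p(X>x)
=\p(A)\,\p(X>x)=\p(X\id_A>x).
\]
For $x<0$ the leftmost probability is one, because $X_i\ge f(1)>0$. \qed

\subsection{Remarks on the proof}

\begin{remark}[Comparison with earlier proofs]\label{rem:compare}
Several ingredients come from earlier work. The first two lines of
\eqref{eq:chain} are the orthant step of \citet[Theorem~1]{CS26}. For
$\mathrm{Pareto}(1)$ losses and $s=1$, our chain amounts to theirs. An
inequality of the form \eqref{eq:tail}, and its use for triggering events by
conditioning, appear in and after their Corollary~1. Jensen's inequality was
used to pass from Pareto to super-Pareto losses by \citet[Lemma~2]{CEW}.

The simplification comes from \eqref{eq:jensen}. \cite{CEW} apply Jensen's
inequality to the whole vector, so they must first construct weakly negatively
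associated Pareto variables underlying $X_1,\dots,X_n$. In \eqref{eq:jensen}
only one variable is random, so its marginal law is all that matters. The same
line removes three further tasks that arise along the route of \cite{CS26}.
\begin{enumerate}[(a)]
\item \emph{Marginals.} Their theorem concerns distributions $F$ with lower
endpoint zero for which $x\mapsto-\log F(1/x)$ is subadditive. To cover
super-Pareto losses, they check this for the shifted Pareto law by
differentiating twice (their Example~2). They then prove closure under
increasing convex transforms through the generalized inverse of $f$ (their
Proposition~2(iv) and Appendix~A).
\item \emph{Strictness.} They transfer strictness through strictly increasing
transforms, at thresholds above the lower endpoint (their Proposition~1(iv)).
Theorem~\ref{thm:1} also asserts strictness when there is an atom at $f(1)$,
including at $x=f(1)$. In \eqref{eq:chain} this is not a separate case.
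\item \emph{Triggering events.} Their Corollary~1 assumes
$\p(cX>t)\ge c\,\p(X>t)$ for $c\in(0,1]$ and $t>0$. This must still be verified
for regular super-Pareto losses, which \cite{CEW} do through their
Proposition~1. Here the weight $1-s$ at the point $0$ takes its place.
\end{enumerate}
On the other hand, the theorem of \cite{CS26} covers marginals that are not
super-Pareto, and we make no claim about those.
\end{remark}

\begin{remark}[Pairwise dependence]\label{rem:pair}
The last inequality in \eqref{eq:chain} discards all cross terms, which
suggests that \eqref{eq:orthant} is more than is needed for non-strict
dominance. Following \cite{L66}, call $X_1,\dots,X_n$ \emph{pairwise negatively
quadrant dependent} if \eqref{eq:orthant} holds for all sets $I$ with two
elements. The next result is proved in Appendix~\ref{app:A}; we have not seen
it in the literature.
\end{remark}

\begin{proposition}\label{prop:pair}
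In Theorem~\ref{thm:1}, replace weak negative association by pairwise negative
quadrant dependence, and keep all other assumptions. Then the non-strict
relations \eqref{eq:main1} and \eqref{eq:main2} still hold.
\end{proposition}

This covers pairwise independent losses, for which \eqref{eq:orthant} can fail.
For example, let $U_1,U_2$ be independent and uniform on $[0,1)$, and let $U_3$
be the fractional part of $U_1+U_2$. The losses $X_i=1/(1-U_i)$ are pairwise
independent and $\mathrm{Pareto}(1)$, but
$\p(\max_iU_i\le u)=u^2/2>u^3$ for $0<u<1/2$.

\section{Conclusion}\label{sec:3}

The main theorem of \cite{CEW}, with its strictness statement and its
triggering events, follows under its original assumptions from the single chain
\eqref{eq:chain}. The marginal distribution enters through its lower bound and
one use of Jensen's inequality, and the dependence enters through one orthant.
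Under pairwise negative quadrant dependence we have proved the non-strict
conclusions only.

\appendix
\section{Proof of Proposition \ref{prop:pair}}\label{app:A}

The argument is the second moment bound of \cite{CE52}, in the weighted form
that goes back to \cite{G66}. We give it in full.

Step (b) of Section~\ref{sec:proof} derives \eqref{eq:main1} and
\eqref{eq:main2} from \eqref{eq:tail} alone, so it suffices to prove
\eqref{eq:tail}. We keep the notation of step (a) and again assume $0<sp<1$.
For $i\in I$, let
\[
B_i=\{w_iX_i+(s-w_i)f(1)>x\},\qquad q_i=\p(B_i).
\]
On each $B_i$ we have $\sum_jw_jX_j>x$ almost surely, so we may assume that
every $q_i<1$. By \eqref{eq:jensen}, $1-q_i\le(1+w_i/(y-s))^{-1}$, that is,
$q_i/(1-q_i)\ge w_i/(y-s)$. Define
\[
T=\sum_{i\in I}\frac{\id_{B_i}}{1-q_i},\qquad
m=\E[T]=\sum_{i\in I}\frac{q_i}{1-q_i}\ge\frac{s}{y-s}>0.
\]
Each complement $B_i^c$ has the form $\{X_i\le a_i\}$. Hence
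$\mathrm{cov}(\id_{B_i},\id_{B_j})=\mathrm{cov}(\id_{B_i^c},\id_{B_j^c})\le0$
for $i\ne j$, and
\[
\mathrm{var}(T)\le\sum_{i\in I}\frac{q_i(1-q_i)}{(1-q_i)^2}=m.
\]
The Cauchy--Schwarz inequality gives
$m^2\le\E[T^2]\,\p(T>0)\le(m^2+m)\,\p(T>0)$. Therefore
\[
\p\Big(\sum_{j=1}^nw_jX_j>x\Big)\ge\p(T>0)\ge\frac{m}{1+m}\ge\frac sy=sp,
\]
which is \eqref{eq:tail}. \qed

\end{document}
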